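# Normalization for Intuitionistic Higher-Order Logic with Extensional Equality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isabelle's meta-logic $\mathcal M$ is intuitionistic higher-order logic with an extensional equality: equivalent propositions are equal, and so are functions that agree everywhere. Paulson's account of $\mathcal M$ rests on the normalization of proofs, but leaves the equality rules out of that argument. This paper proves normalization for the whole logic, with impredicative quantifiers and equality at all types.

A system of local reductions is shown strongly normalizing and Church-Rosser, for proofs with arbitrary assumptions. It includes the usual reduction for reflexivity.

A second procedure, also shown to terminate, removes the detours that remain hidden in chains of equations. Its output has the subformula property appropriate to higher-order logic, where instances of quantified formulae and of the arguments of atoms count as subformulae.

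**Key words:** higher-order logic, extensionality, strong normalization, subformula property, Isabelle, logical frameworks

# 1 History and overview

A natural deduction proof makes a detour when it introduces a connective and then eliminates it. Prawitz [13] showed how to remove detours. Girard [10] proved that the process terminates in higher-order logic, although instantiating a quantifier may make a formula larger.

Paulson [12] founded Isabelle on these results. An object-logic is described by axioms in a meta-logic $\mathcal M$. To see that the description is sound, one normalizes a meta-proof and reads off an object-proof. However, $\mathcal M$ has an equality, with rules that identify equivalent propositions and pointwise equal functions. Paulson's argument sets these rules aside.

The omitted case is a difficult one. Suppose we prove $\phi\equiv\psi$ from two implications, and then replace $\phi$ by $\psi$ within some formula. This is a detour, but the way to remove it depends on the surrounding formula. That formula may begin with a variable, which a later reduction replaces by something arbitrarily large. It may also contain other equations.

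One tempting remedy is to discard any replacement whose premise and conclusion coincide. Abel and Coquand [1] showed that this destroys normalization in the presence of impredicativity. Adams, Bezem and Coquand [2] gave computation rules for propositional extensionality, and proved canonicity for a restricted reduction relation in a logic without quantifiers. Pujet and Tabareau [14] admit impredicative quantifiers, but never reduce the proofs of propositions.

Here we treat all of $\mathcal M$, with any basic types and constants. There are three results.

- The reductions of Section 3 terminate, in whatever order they are applied (Theorem 1).
- They lead to a unique normal form (Theorem 2).
- Every proof can be brought, by a terminating procedure, into an expanded normal form that has the subformula property (Theorems 3 and 4).

The last result requires more than the first two. A normal proof may still pass from $F(\phi)$ to $F(\chi)$ to $F(\psi)$, where $\chi$ is unrelated to the theorem. Joining these steps creates new detours, whose removal may create new chains of the same kind.

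Section 2 writes the proofs of $\mathcal M$ as terms.

Section 3 gives the reductions and describes the normal proofs.

Section 4 proves strong normalization and the Church-Rosser property. The method is reducibility, strengthened by a condition on replacement.

Section 5 defines expanded normal form and proves that it is always reached.

Section 6 derives the subformula property. As a consequence, impredicativity and equality can be removed from the proofs that Paulson's soundness theorems concern.

Section 7 discusses related work.

# 2 The logic and its proofs

## 2.1 Syntax

Types are built by $\to$ from basic types, one of which is *prop*. Every type has the form $\sigma_1\to\cdots\to\sigma_n\to\beta$ with $\beta$ basic. The $\sigma_i$ are its *argument types*.

Terms are those of the typed $\lambda$-calculus. The logical constants are

$$\Rightarrow\;:\;prop\to prop\to prop\qquad \textstyle\bigwedge_\sigma:(\sigma\to prop)\to prop\qquad \equiv_\sigma\;:\;\sigma\to\sigma\to prop$$

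Any other constant is *non-logical*. We identify terms up to $\alpha\beta\eta$-conversion. A variable is *free* in a term if it is free in the normal form. A list $t_1,\ldots,t_n$ is written $\bar t$.

A *statement* is a term of basic type. It is a *formula* if that type is *prop*, and an *individual* otherwise. Every statement has exactly one of the forms

$$\phi\Rightarrow\psi\qquad\quad \textstyle\bigwedge x.\phi\qquad\quad a\equiv b\qquad\quad k(\bar t)$$

where $k$ is a variable or a non-logical constant. The last is an *atom* with *head* $k$. Every individual is an atom.

The rules of $\mathcal M$ [12, Section 2.4] are the following:

- introduction and elimination for $\Rightarrow$ and $\bigwedge$;
- reflexivity, symmetry, transitivity and the $\lambda$-conversions;
- extensionality, abstraction and combination;
- the inference of $\phi\equiv\psi$ from the two implications;
- the inference of $\psi$ from $\phi\equiv\psi$ and $\phi$.

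We regard the axioms of an object-logic as assumptions.

## 2.2 Proof terms

Figure 1 gives a notation for proofs, where $p:s$ means that $p$ proves the statement $s$. Hypotheses $h$ are names for assumptions, and infinitely many are available for each statement. The binder $\lambda h$ records the formula that it discharges.

| proof | conclusion | premises |
|---|---|---|
| $h$ | $s$ | $h$ names $s$ |
| $\lambda h.p$ | $\phi\Rightarrow\psi$ | $p:\psi$, discharging $h:\phi$ |
| $p\,q$ | $\psi$ | $p:\phi\Rightarrow\psi$ and $q:\phi$ |
| $\Lambda x.p$ | $\bigwedge x.\phi$ | $p:\phi$ |
| $p\,u$ | $\phi[u/x]$ | $p:\bigwedge x.\phi$ |
| $\mathrm{refl}(a)$ | $a\equiv a$ | none |
| $\mathrm{iff}(p,q)$ | $\phi\equiv\psi$ | $p:\phi\Rightarrow\psi$ and $q:\psi\Rightarrow\phi$ |
| $\mathrm{ext}\,x.e$ | $f\equiv g$ | $e:f(x)\equiv g(x)$ |
| $e\cdot u$ | $f(u)\equiv g(u)$ | $e:f\equiv g$ |
| $e^+(p)$ | $t$ | $e:s\equiv t$ and $p:s$ |
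| $e^-(p)$ | $s$ | $e:s\equiv t$ and $p:t$ |
| $\mathrm{tr}^+(e,x.t,p)$ | $t[b/x]$ | $e:a\equiv b$ and $p:t[a/x]$ |
| $\mathrm{tr}^-(e,x.t,p)$ | $t[a/x]$ | $e:a\equiv b$ and $p:t[b/x]$ |

*Figure 1: Proof terms. In $\Lambda x.p$ and $\mathrm{ext}\,x.e$, the variable $x$ is not free in the assumptions, nor in $f$ or $g$.*

The forms $\lambda$, $\Lambda$, refl, iff and ext are *introductions*. The forms $p\,q$, $p\,u$, $e\cdot u$ and $e^\pm(q)$ are *eliminations*. Their first component is the *major premise*, and $q$ is the *minor premise*.

The form $\mathrm{tr}^\pm$ is the replacement rule, called a *transport*, and $x.t$ is its *motive*. A transport also records the terms $a$ and $b$, which we do not display. We abbreviate $e\cdot u_1\cdots u_n$ to $e\cdot\bar u$.

Figure 1 allows individuals to be assumed and proved. This is a bookkeeping device. A proof of an individual $t$ begins with one hypothesis $h:s$, where $s$ is an individual, and continues by steps $e^\pm$ and $\mathrm{tr}^\pm$. We call it a *chain*, and read it as a calculation showing $s\equiv t$. No rule leads from an individual to a formula, so proofs of formulae contain no chains.

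**Lemma 1** *A formula follows from given formulae in $\mathcal M$ if and only if it has a proof term with those assumptions.*

*Proof*: Symmetry, transitivity and combination are expressed by

$$\mathrm{tr}^+(e,\;x.\,x\equiv a,\;\mathrm{refl}(a))\qquad \mathrm{tr}^+(e',\;x.\,a\equiv x,\;e)\qquad \mathrm{tr}^+(e',\;x.\,f(a)\equiv g(x),\;e\cdot a)$$

The conversions become refl. Abstraction and extensionality become ext. The other rules appear in Figure 1.

Conversely, convertible terms are provably equal in $\mathcal M$. The rule $e\cdot u$ is combination with reflexivity, and $e^-$ uses symmetry. For a transport, combine $\lambda x.t\equiv\lambda x.t$ with $a\equiv b$ and eliminate the resulting equation. □

# 3 Reducing proofs

## 3.1 The rules

Figure 2 lists the reductions. They may be applied anywhere in a proof. Bound names are chosen to avoid capture, and $\mp$ is the sign opposite to $\pm$.

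$$
\begin{array}{lrcl}
(\beta) & (\lambda h.p)\,q &\longrightarrow& p[q/h]\\
& (\Lambda x.p)\,u &\longrightarrow& p[u/x]\\
(\mathrm{ext}) & (\mathrm{ext}\,x.e)\cdot u &\longrightarrow& e[u/x]\\
(\mathrm{iff}) & \mathrm{iff}(p,q)^+(r) &\longrightarrow& p\,r\\
& \mathrm{iff}(p,q)^-(r) &\longrightarrow& q\,r\\
(\mathrm{refl}) & \mathrm{refl}(a)\cdot u &\longrightarrow& \mathrm{refl}(a(u))\\
& \mathrm{refl}(a)^\pm(r) &\longrightarrow& r\\[6pt]
(\Rightarrow) & \mathrm{tr}^\pm(e,\,x.\phi\Rightarrow\psi,\,p) &\longrightarrow& \lambda h.\,\mathrm{tr}^\pm(e,\,x.\psi,\;p\;\mathrm{tr}^\mp(e,x.\phi,h))\\
(\bigwedge) & \mathrm{tr}^\pm(e,\,x.\bigwedge y.\phi,\,p) &\longrightarrow& \Lambda y.\,\mathrm{tr}^\pm(e,\,x.\phi,\,p\,y)\\
(\mathrm{head}) & \mathrm{tr}^+(e,\,x.x(\bar t),\,p) &\longrightarrow& (e\cdot\bar t[b/x])^+(\mathrm{tr}^+(e,\,x.a(\bar t),\,p))\\
& \mathrm{tr}^-(e,\,x.x(\bar t),\,p) &\longrightarrow& \mathrm{tr}^-(e,\,x.a(\bar t),\,(e\cdot\bar t[b/x])^-(p))\\
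(\equiv) & \mathrm{tr}^\pm(e,\,x.s\equiv t,\,d)\cdot u &\longrightarrow& \mathrm{tr}^\pm(e,\,x.s(u)\equiv t(u),\,d\cdot u)\\
& \mathrm{tr}^\pm(e,\,x.s\equiv t,\,d)^+(r) &\longrightarrow& \mathrm{tr}^\pm(e,\,x.t,\,d^+(\mathrm{tr}^\mp(e,x.s,r)))\\
& \mathrm{tr}^\pm(e,\,x.s\equiv t,\,d)^-(r) &\longrightarrow& \mathrm{tr}^\pm(e,\,x.s,\,d^-(\mathrm{tr}^\mp(e,x.t,r)))\\[6pt]
(\eta) & \lambda h.\,p\,h &\longrightarrow& p\quad\text{if $h$ is not free in $p$}\\
& \Lambda x.\,p\,x &\longrightarrow& p\quad\text{if $x$ is not free in $p$}\\
(\mathrm{id}) & \mathrm{tr}^\pm(e,\,x.t,\,p) &\longrightarrow& p\quad\text{if $e$ is $\mathrm{refl}(a)$, or $x$ is not free in $t$}
\end{array}
$$

*Figure 2: The reductions. In (head) and (id), $a$ and $b$ are the terms recorded by the transport.*

The rules other than $(\eta)$ and (id) are *principal*. The *components* of a principal redex are the proofs named by $p,q,r,d,e$ on its left side.

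The rule (head) works in two stages. It changes the arguments while the head stays $a$, and it changes the head while the arguments stay fixed. The new motive $a(\bar t)$ can be larger than the old one, and can again have head $x$.

**A sample reduction.** Let $e=\mathrm{iff}(p,q)$ prove $\phi\equiv\psi$. The proof

$$L=\Lambda F.\,\lambda h.\,\mathrm{tr}^+(e,\,x.F(x),\,h)$$

establishes $\bigwedge F.\,F(\phi)\Rightarrow F(\psi)$. Its transport is blocked by the variable $F$. Instantiating $F$ releases it. If $r$ proves $\phi\Rightarrow\phi$ then

$$L\,(\lambda\theta.\,\theta\Rightarrow\theta)\,r\;\longrightarrow^*\;\lambda h.\,\mathrm{tr}^+(e,\,x.x,\;r\;\mathrm{tr}^-(e,x.x,h))\;\longrightarrow^*\;\lambda h.\,p\,(r\,(q\,h))$$

**Remark.** The rule (id) cannot be extended to every transport whose premise and conclusion coincide. Here is the example of Abel and Coquand [1]. Let $\bot=\bigwedge\theta.\theta$ and $\top=\bot\Rightarrow\bot$, and assume $h:\bigwedge\theta.\top\equiv\theta$. Put

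$$\delta=\lambda z.\,z\,\top\,z\qquad\qquad\omega=\Lambda\theta.\,\mathrm{tr}^+(h\,\theta,\,x.x,\,\delta)$$

Then $\delta\,\omega$ reduces to $\mathrm{tr}^+(h\,\top,x.x,\delta)\,\omega$. The extended rule would return this to $\delta\,\omega$.

## 3.2 Elementary properties

It is convenient also to reduce *raw proofs*. These are expressions built as in Figure 1, but without regard to its last two columns. The terms within a raw proof must still be well-typed, motives must be statements, and the recorded terms $a$ and $b$ must have the type of $x$. A rule applies whenever its right side is a raw proof and its substitutions respect types.

**Lemma 2**

(a) *Reduction preserves the conclusion of a proof. On raw proofs, it introduces no free variables or hypotheses, and is preserved by substitution for either.*

(b) *Let $R$ be a principal redex with contractum $R^\circ$, and let $R\longrightarrow R'$. Then either $R^\circ\longrightarrow^*R'$, or the step takes place in a component. In the latter case $R'$ is a principal redex and $R^\circ\longrightarrow^*R'^\circ$.*

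*Proof*: Part (a) is by inspection. Note that substitution preserves each form of motive displayed in Figure 2, since the head $x$ in (head) is bound. It also preserves the conditions of (id).

In part (b), the principal step itself is trivial, and steps in components are covered by (a). Two possibilities remain. The first is an $(\eta)$ step at the head of a $(\beta)$ redex, which yields $R^\circ$.

The second is an (id) step on the transport displayed in $R$. Then (id) also removes the transports displayed in $R^\circ$. For the $(\equiv)$ rules this leaves $R'$. For $(\Rightarrow)$ and $(\bigwedge)$ it leaves an $(\eta)$ redex that contracts to $R'$. For (head), the variable $x$ is free in the motive, so $e$ is $\mathrm{refl}(a)$, and the (refl) rules lead to $R'$. □

A *spine* is a hypothesis, or an elimination whose major premise is a spine. No rule applies at the root of a spine.

**Lemma 3** *Every normal proof is an introduction, a spine, a transport whose motive is an equation, or a transport with motive $x.k(\bar t)$, where $k(\bar t)$ is an atom and $k\neq x$. A normal proof of an atom with head $k$ is a spine followed by zero or more transports of the last kind, all with head $k$.*

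*Proof*: By induction on the proof. A transport with any other motive is a redex. The major premise of an elimination proves a non-atomic formula, so it is not a transport of the last kind. If it were an introduction, or a transport in an equation, the elimination would be a redex. Hence it is a spine. The second claim follows because introductions and transports in equations do not prove atoms. □

In particular, a normal proof of an implication or quantification that has no assumptions ends with the corresponding introduction.

# 4 Strong normalization

Girard's method interprets a formula by a set of terminating proofs, and lets a propositional variable range over all suitable sets. We let variables range only over interpretations that *survive transport*. Equality must not appear in this condition, since equality will be interpreted in terms of it. The condition therefore concerns transport along an arbitrary terminating raw proof.

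## 4.1 Candidates

Let SN be the set of raw proofs that have no infinite reduction sequence. Reduction is finitely branching, so each member of SN has a longest reduction sequence.

A raw proof is *neutral* unless it is an introduction or a transport whose motive is an equation. Every principal redex is neutral. An elimination with a neutral major premise is not a redex.

A *candidate* is a subset $A$ of SN that is closed under reduction, and contains each neutral raw proof whose one-step reducts all lie in $A$. Thus every candidate contains the hypotheses. The set SN is a candidate.

If $A$ and $B$ are candidates then so are

$$
\begin{aligned}
A\Rightarrow B&=\{p\mid p\,q\in B\text{ for all }q\in A\}\\
A\Leftrightarrow B&=\{e\mid e^+(p)\in B\text{ for all }p\in A,\text{ and }e^-(q)\in A\text{ for all }q\in B\}
\end{aligned}
$$

For a non-empty family of terms $u_i$ and candidates $A_i$, so are

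$$\{p\mid p\,u_i\in A_i\text{ for all }i\}\qquad\text{and}\qquad\{e\mid e\cdot u_i\in A_i\text{ for all }i\}$$

The verification is the usual one. Inclusion in SN follows by applying one elimination, with a hypothesis for any minor premise. Closure under reduction is immediate. For neutral proofs, use induction on the reductions of the minor premise, if there is one.

**Lemma 4** *If the components of a principal redex are in* SN, *and its contractum is in a candidate $A$, then the redex is in $A$.*

*Proof*: By induction on the sum of the lengths of the longest reductions of the components. The redex $R$ is neutral, so consider a one-step reduct $R'$ and apply Lemma 2(b). In the first case $R'\in A$ by closure under reduction. In the second case $R'^\circ\in A$, and the induction hypothesis applies. □

## 4.2 Points and paths

A *link* is a triple $(e,a,b)$, where $e\in\mathrm{SN}$ and $a,b$ are terms of the same type. That type is arbitrary, and nothing else is assumed about $e$. Transports along the link record $a$ and $b$.

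**Definition 1** Let $\sigma$ have argument types $\sigma_1,\ldots,\sigma_n$. The following notions are defined by induction on $\sigma$.

- A *value* $A$ of type $\sigma$ consists of a term $|A|$ of type $\sigma$, and a candidate $A(\bar C)$ for each list $\bar C$ of points of types $\sigma_1,\ldots,\sigma_n$.

- Let $A$ and $B$ be values and $(e,a,b)$ a link. Then $x.t$ is a *path from $A$ to $B$* along the link if $t[a/x]=|A|$ and $t[b/x]=|B|$, and the following holds. Whenever $x.u_i$ is a path from a point $C_i$ to a point $D_i$ along the same link, for $i=1,\ldots,n$,
$$
\begin{aligned}
p\in A(\bar C)&\quad\text{implies}\quad\mathrm{tr}^+(e,\,x.t(\bar u),\,p)\in B(\bar D)\\
q\in B(\bar D)&\quad\text{implies}\quad\mathrm{tr}^-(e,\,x.t(\bar u),\,q)\in A(\bar C)
\end{aligned}
$$

- A value $A$ is a *point* if, along every link, $x.|A|$ is a path from $A$ to $A$. Here $x$ is not free in $|A|$, and we speak of the *constant path*.

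The type of $x$ plays no part in the induction. At a basic type, $A$ also stands for its single candidate.

If $A$ is a value of type $\sigma\to\tau$ and $C$ is a point of type $\sigma$, define the value $AC$ by

$$|AC|=|A|(|C|)\qquad\qquad (AC)(\bar C)=A(C,\bar C)$$

**Lemma 5** *Along a given link, let $x.t$ be a path from $A$ to $B$, and $x.u$ a path from a point $C$ to a point $D$. Then $x.t(u)$ is a path from $AC$ to $BD$. If $A$ is a point then so is $AC$.*

*Proof*: The first claim is immediate from the definition. For the second, take both paths to be constant. □

**Lemma 6** *Every variable or non-logical constant $k$ is the term of a point.*

*Proof*: Assign SN to every list of arguments. If $e$ and $p$ are in SN then so is $\mathrm{tr}^\pm(e,x.k(\bar u),p)$, since only (id) can apply at its root. □

We call this the *generic point* of $k$. In particular, every type has points.

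## 4.3 The logical constants

For a point $F$ of type $\sigma\to prop$, define the candidate

$$\mathrm{All}(F)=\{p\mid p\,|C|\in F(C)\text{ for all points }C\}$$

For points $A$ and $B$ of the same type, define the candidate $\mathrm{Eq}(A,B)$ by induction on that type. At a basic type it is $A\Leftrightarrow B$. At a function type it is

$$\{e\mid e\cdot|C|\in\mathrm{Eq}(AC,BC)\text{ for all points }C\}$$

**Lemma 7** *Let $A$ and $B$ be candidates, and let $A_C$ be a candidate for each point $C$ of the type of $x$.*

(a) *If $p[q/h]\in B$ for all $q\in A$, then $\lambda h.p\in A\Rightarrow B$.*

(b) *If $p[|C|/x]\in A_C$ for all $C$, then $(\Lambda x.p)\,|C|$ and $(\mathrm{ext}\,x.p)\cdot|C|$ are in $A_C$ for all $C$.*

(c) *If $p\in A\Rightarrow B$ and $q\in B\Rightarrow A$, then $\mathrm{iff}(p,q)\in A\Leftrightarrow B$.*

*Proof*: Apply Lemma 4. To see that $p\in\mathrm{SN}$, take $q=h$ in (a), and take the generic point of $x$ in (b). □

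**Lemma 8** *Let $A,B,A',B'$ be points of the same type.*

(a) $\mathrm{refl}(|A|)\in\mathrm{Eq}(A,A)$.

(b) *Along a link $(e,a,b)$, let $x.s$ be a path from $A$ to $A'$ and $x.t$ a path from $B$ to $B'$. Then $\mathrm{tr}^+(e,x.s\equiv t,-)$ maps $\mathrm{Eq}(A,B)$ into $\mathrm{Eq}(A',B')$, and $\mathrm{tr}^-(e,x.s\equiv t,-)$ maps $\mathrm{Eq}(A',B')$ into $\mathrm{Eq}(A,B)$.*

(c) *If $e\in\mathrm{Eq}(A,B)$ then $x.x$ is a path from $A$ to $B$ along $(e,|A|,|B|)$.*

*Proof*: Part (a) is by induction on the type, using Lemma 4 and the (refl) rules.

Part (b) is also by induction on the type. Let $d\in\mathrm{Eq}(A,B)$ and $d'=\mathrm{tr}^+(e,x.s\equiv t,d)$. By Lemma 4, it suffices to examine the contractum of each elimination applied to $d'$.

At a basic type, let $r\in A'$. The contractum of $d'^+(r)$ is

$$\mathrm{tr}^+(e,\,x.t,\,d^+(\mathrm{tr}^-(e,x.s,r)))$$

Its three steps lead from $A'$ to $A$, then to $B$, then to $B'$. In the same way, the contractum of $d'^-(r)$ leads from $B'$ through $B$ and $A$ to $A'$.

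At a function type, let $C$ be a point with term $c$. The contractum of $d'\cdot c$ is

$$\mathrm{tr}^+(e,\;x.s(c)\equiv t(c),\;d\cdot c)$$

By Lemma 5, with the constant path at $C$, both $x.s(c)$ and $x.t(c)$ are paths. So the contractum lies in $\mathrm{Eq}(A'C,B'C)$ by the induction hypothesis. The argument for $\mathrm{tr}^-$ is symmetric.

For (c), write $a=|A|$ and $b=|B|$. Let $x.u_i$ be paths from $C_i$ to $D_i$, and put $\bar v=\bar u[b/x]$. Then $v_i=|D_i|$, so

$$e\cdot\bar v\;\in\;A(\bar D)\Leftrightarrow B(\bar D)$$

Let $p\in A(\bar C)$. *Because $A$ is a point*, $\mathrm{tr}^+(e,x.a(\bar u),p)$ lies in $A(\bar D)$. Applying $(e\cdot\bar v)^+$ gives a member of $B(\bar D)$. This is the contractum of $\mathrm{tr}^+(e,x.x(\bar u),p)$, so Lemma 4 applies.

For $q\in B(\bar D)$, the same two steps in reverse order lead to $A(\bar D)$ and then to $A(\bar C)$. They form the contractum of $\mathrm{tr}^-(e,x.x(\bar u),q)$. □

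**Lemma 9** *The constants $\Rightarrow$, $\bigwedge_\sigma$ and $\equiv_\sigma$, with the candidates $A\Rightarrow B$, $\mathrm{All}(F)$ and $\mathrm{Eq}(A,B)$, are points.*

*Proof*: For $\equiv_\sigma$ this is Lemma 8(b). For the others we treat $\mathrm{tr}^+$; the argument for $\mathrm{tr}^-$ is symmetric.

Let $x.\phi$ be a path from $A$ to $A'$ and $x.\psi$ a path from $B$ to $B'$. Let $p\in A\Rightarrow B$. For every $q\in A'$ we have

$$\mathrm{tr}^+(e,\,x.\psi,\;p\;\mathrm{tr}^-(e,x.\phi,q))\in B'$$

By Lemma 7(a), the contractum of $\mathrm{tr}^+(e,x.\phi\Rightarrow\psi,p)$ lies in $A'\Rightarrow B'$. Now apply Lemma 4.

Let $x.f$ be a path from $F$ to $G$, and let $p\in\mathrm{All}(F)$. For each point $C$ with term $c$, the constant path at $C$ gives

$$\mathrm{tr}^+(e,\,x.f(c),\,p\,c)\in G(C)$$

By Lemma 7(b), the contractum of $\mathrm{tr}^+(e,x.\bigwedge y.f(y),p)$ lies in $\mathrm{All}(G)$. Apply Lemma 4 again. □

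## 4.4 Interpreting terms and proofs

An *assignment* $\rho$ maps each variable to a point of its type. Write $t\rho$ for the result of replacing each free variable $y$ of $t$ by $|\rho(y)|$.

Define a value $[\![t]\!]\rho$, with term $t\rho$, by recursion on an expression for $t$. Variables are interpreted by $\rho$. Logical constants are interpreted by Lemma 9, and other constants by their generic points. Further,

$$[\![t(u)]\!]\rho=([\![t]\!]\rho)([\![u]\!]\rho)\qquad\qquad([\![\lambda y.t]\!]\rho)(C,\bar C)=([\![t]\!]\rho[y:=C])(\bar C)$$

**Lemma 10** *The value $[\![t]\!]\rho$ is defined and is a point. Moreover, fix a link, and suppose that $x.u_y$ is a path from $\rho(y)$ to $\rho'(y)$ for each free variable $y$ of $t$. Then $x.t[u_y/y]_y$ is a path from $[\![t]\!]\rho$ to $[\![t]\!]\rho'$.*

*Proof*: By induction on the expression, proving both claims together. Variables and constants are immediate. Applications follow from Lemma 5.

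For $\lambda y.t$, suppose we are given paths for all its arguments, the first leading from $C$ to $D$. Use that first path for $y$, and apply the induction hypothesis to $t$ with the assignments $\rho[y:=C]$ and $\rho'[y:=D]$. This proves the second claim. Taking $\rho=\rho'$ and constant paths proves the first. □

A routine induction gives the substitution law

$$[\![t[u/y]]\!]\rho=[\![t]\!]\rho[y:=[\![u]\!]\rho]$$

So the interpretation respects $\beta$-conversion. It respects $\eta$-conversion because a value is determined by its term and its candidates. Hence it does not depend on the expression chosen for $t$.

**Lemma 11** *Let $p$ prove $s$ from hypotheses $h_i:s_i$. Let $\rho$ be an assignment, and let $q_i\in[\![s_i]\!]\rho$. Then $p\rho[\bar q/\bar h]\in[\![s]\!]\rho$.*

*Proof*: By induction on $p$. Hypotheses are immediate. Eliminations follow from the definitions of the candidates and the substitution law. Introductions follow from Lemmas 7 and 8(a). For $\Lambda x$ and $\mathrm{ext}\,x$, the eigenvariable condition ensures that changing $\rho(x)$ leaves each $[\![s_i]\!]\rho$ unchanged.

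Consider $\mathrm{tr}^\pm(e,x.t,r)$, where $e:a\equiv b$. Put $A=[\![a]\!]\rho$ and $B=[\![b]\!]\rho$. By the induction hypothesis, the instance $e'$ of $e$ lies in $\mathrm{Eq}(A,B)$. By Lemma 8(c), $x.x$ is a path from $A$ to $B$ along $(e',a\rho,b\rho)$.

Apply Lemma 10 to $t$, using this path for $x$ and constant paths for the other variables. It shows that the instance of the motive is a path from $[\![t[a/x]]\!]\rho$ to $[\![t[b/x]]\!]\rho$. The induction hypothesis for $r$ completes the case. □

**Theorem 1** *Every proof is strongly normalizing under the reductions of Figure 2.*

*Proof*: In Lemma 11, assign to each variable its generic point and take $q_i=h_i$. Then $p$ itself belongs to a candidate. □

**Theorem 2** *Every proof has exactly one normal form, up to renaming of bound names.*

*Proof*: By Theorem 1 and Newman's lemma, it suffices to join two single steps. Disjoint steps commute. Otherwise, consider the outer redex.

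If it is principal, Lemma 2(b) joins the steps.

If it is an (id) redex, the other step is either a principal step at the same place, which we have just treated, or lies in $e$ or $p$. In the latter case (id) still applies, and the steps can be joined.

If it is an $(\eta)$ redex, an inner step in $p$ preserves the side condition, by Lemma 2(a). The remaining overlaps are $\lambda h.(\lambda h'.p)\,h$ and $\Lambda x.(\Lambda y.p)\,x$. In each, the two results differ only in a bound name. □

Call two proofs *convertible* if they have the same normal form. This is a decidable congruence. On proofs built with the rules for $\Rightarrow$ and $\bigwedge$ alone, it is ordinary $\beta\eta$-conversion.

# 5 Expanded normal form

## 5.1 Hidden detours

Let $e_1=\mathrm{iff}(p_1,q_1)$ prove $\phi\equiv\chi$, and let $e_2=\mathrm{iff}(p_2,q_2)$ prove $\chi\equiv\psi$. If $F$ is a variable and $h:F(\phi)$, then

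$$\mathrm{tr}^+(e_2,\;x.F(x),\;\mathrm{tr}^+(e_1,\,x.F(x),\,h))$$

proves $F(\psi)$. This proof can be normal, yet $\chi$ is an arbitrary formula. The detour appears when we gather the two steps into a proof of $\phi\equiv\psi$:

$$d=\mathrm{tr}^+(e_2,\;x.\phi\equiv x,\;\mathrm{tr}^+(e_1,\,x.\phi\equiv x,\,\mathrm{refl}(\phi)))$$

Now $d^+(h')$ reduces to $p_2\,(p_1\,h')$, and reduction can continue.

We gather transports in this way at every atom. The results are recorded by two derived rules:

| proof | conclusion | premises |
|---|---|---|
| $\mathrm{cong}(n;P_1,\ldots,P_m)$ | the atom $k(\bar t)$ | $n:k(\bar s)$ and $P_i:s_i\equiv t_i$ |
| $\mathrm{chain}\,h.P$ | $s\equiv t$, for individuals | $P:t$ is a chain, discharging its initial $h:s$ |

Both abbreviate inferences of $\mathcal M$. On formulae, cong consists of reflexivity, combination and the elimination of an equation. In a chain from $s$, read each individual $t$ as the equation $s\equiv t$. The initial hypothesis then becomes reflexivity. The steps $e^\pm$ become symmetry and transitivity, and cong becomes combination and transitivity.

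**Definition 2** The *expanded proofs* $P$ and *expanded spines* $N$ are the proofs given by

$$
\begin{aligned}
P\;&::=\;\lambda h.P\;\mid\;\Lambda x.P\;\mid\;\mathrm{ext}\,x.P\;\mid\;\mathrm{iff}(\lambda h.P,\lambda h'.P')\;\mid\;\mathrm{chain}\,h.P\;\mid\;\mathrm{cong}(N;\bar P)\\
N\;&::=\;h\;\mid\;N\,P\;\mid\;N\,u\;\mid\;N\cdot u\;\mid\;N^\pm(P)
\end{aligned}
$$

Thus a branch begins with an assumption and descends by eliminations to an atom. It takes one congruence step, and then ascends by introductions.

## 5.2 The procedure

To compute $\mathcal E(p)$, first normalize $p$. Then proceed according to its conclusion, choosing fresh names $h$, $h'$ and $x$.

| conclusion of $p$ | $\mathcal E(p)$ |
|---|---|
| $\phi\Rightarrow\psi$ | $\lambda h.\,\mathcal E(p\,h)$ |
| $\bigwedge x.\phi$ | $\Lambda x.\,\mathcal E(p\,x)$ |
| an equation between functions | $\mathrm{ext}\,x.\,\mathcal E(p\cdot x)$ |
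| an equation between formulae | $\mathrm{iff}(\lambda h.\,\mathcal E(p^+(h)),\;\lambda h'.\,\mathcal E(p^-(h')))$ |
| an equation between individuals | $\mathrm{chain}\,h.\,\mathcal E(p^+(h))$ |

If the conclusion is an atom $k(t_1,\ldots,t_m)$, Lemma 3 shows that $p$ is a spine $n:k(\bar s)$ followed by transports

$$\mathrm{tr}^{\epsilon_j}(e_j,\;x.k(u_{j1},\ldots,u_{jm}),\;-)\qquad(j=1,\ldots,l)\tag{1}$$

where each $\epsilon_j$ is a sign. For each $i$, form $d_i:s_i\equiv t_i$ by applying to $\mathrm{refl}(s_i)$, in order, the transports

$$\mathrm{tr}^{\epsilon_j}(e_j,\;x.\,s_i\equiv u_{ji},\;-)\qquad(j=1,\ldots,l)\tag{2}$$

Let $N$ result from $n$ by applying $\mathcal E$ to each minor premise. Put

$$\mathcal E(p)=\mathrm{cong}(N;\mathcal E(d_1),\ldots,\mathcal E(d_m))$$

Call $p$ *expandable* if this computation terminates. The result is then an expanded proof of the same statement, with no new assumptions or free variables. Expandability depends only on the normal form of $p$.

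## 5.3 Termination

Theorem 1 does not give termination of $\mathcal E$. Normalizing $d_i^+(h)$ can instantiate quantifiers and produce new sequences of transports, longer than those we began with. We repeat the construction of Section 4 with different candidates and different generic points.

**Theorem 3** *Every proof is expandable.*

*Proof*: In this argument all proofs obey Figure 1. Call a spine *good* if its minor premises are expandable. A *candidate for $s$* is now a set of expandable proofs of $s$ that is closed under convertibility and contains every good spine proving $s$. A *link* is now any proof $e:a\equiv b$.

Define values, paths and points as in Definition 1, requiring $A(\bar C)$ to be a candidate for $|A|(|\bar C|)$. Define $\Rightarrow$, $\Leftrightarrow$, All and Eq as before, restricted to proofs of the appropriate formula.

These sets are closed under convertibility. Each therefore contains a redex whenever it contains the contractum, and this fact replaces Lemma 4. Lemmas 5 and 8 follow by the same proofs.

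The sets also contain all good spines, since applying an elimination with an expandable minor premise to a good spine gives a good spine.

The members of $A\Rightarrow B$ and $A\Leftrightarrow B$ are expandable. Indeed, $\mathcal E$ applies them to fresh hypotheses, and these belong to the candidates concerned. In the same way, the members of $\mathrm{All}(F)$ are expandable provided each variable of the quantified type is the term of a point. The members of $\mathrm{Eq}(A,B)$ are expandable provided the same holds for the argument types of $A$.

It remains to prove Lemma 6 afresh. We use induction on the type of $k$. Let its argument types be $\sigma_1,\ldots,\sigma_m$. By the induction hypothesis and the previous paragraph, Eq yields candidates at each $\sigma_i$.

For a list of points $\bar C$, let $K(\bar C)$ consist of the proofs convertible to one of the following form. It is a spine $n$ followed by transports (1), and there are lists of points $\bar C^0,\ldots,\bar C^l$, with $\bar C^l=\bar C$, such that

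- $n$ is a good spine proving $k(|\bar C^0|)$;
- if $\epsilon_j$ is $+$, then each $x.u_{ji}$ is a path along $e_j$ from $C^{j-1}_i$ to $C^j_i$;
- if $\epsilon_j$ is $-$, then each $x.u_{ji}$ is a path along $e_j$ from $C^j_i$ to $C^{j-1}_i$.

This set is closed under convertibility. Taking $l=0$ shows that it contains the good spines. The condition for a point holds by construction, for it asks us only to append one more transport.

We must show that a proof of this form is expandable. Put $s_i=|C^0_i|$ and form $d_i$ by (2). By Lemma 8(a), $\mathrm{refl}(s_i)\in\mathrm{Eq}(C^0_i,C^0_i)$. Apply Lemma 8(b) to each transport in turn, with the constant path on the left of the equation. This gives

$$d_i\in\mathrm{Eq}(C^0_i,C_i)$$

so $d_i$ is expandable.

Now normalize the given proof. This normalizes each $e_j$ and each minor premise of $n$, and deletes those transports (1) to which (id) applies. Nothing else can happen, since the head $k$ is not $x$. Whenever (id) applies to a transport (1), it applies to the corresponding transports (2). So the proofs that $\mathcal E$ extracts from the normal form are convertible to the $d_i$. They are expandable, and so are the minor premises of $n$. Hence $K$ is a point with term $k$.

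All the sets of Section 4.3 are now known to be candidates. Lemmas 7 and 9–11 follow as before. Take the new generic points and $q_i=h_i$ in Lemma 11. Every proof then belongs to a candidate, and is therefore expandable. □

**Remark.** The candidate $K(\bar C)$ does not determine the points $\bar C$. This matters when individuals depend on predicates. For a constant $k:(\iota\to prop)\to\iota$, Cantor's argument refutes

$$\textstyle\bigwedge PQ.\;k(P)\equiv k(Q)\Rightarrow P\equiv Q$$

So we could not interpret an equation between individuals by equations between their arguments. Chains avoid the problem. An equation is interpreted by what it does to the calculations that end at its two sides.

# 6 The subformula property

Let $k(t_1,\ldots,t_m)$ be a statement, where $k$ is any variable or constant, including a logical one. Its *immediate parts* are the statements $t_i(\bar u)$, for arbitrary terms $\bar u$ of the right types.

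Thus the immediate parts of $\phi\Rightarrow\psi$ are $\phi$ and $\psi$. Those of $\bigwedge x.\phi$ are its instances. Those of $f\equiv g$ are the statements $f(\bar u)$ and $g(\bar u)$.

The *parts* of a problem are its conclusion, its assumptions, and everything obtained from these by repeatedly taking immediate parts. An equation is *between parts* if all its immediate parts are parts.

**Theorem 4** *Every proof in $\mathcal M$ can be effectively transformed into an expanded proof with the same conclusion and no new assumptions. Each step of the expanded proof establishes a part of the problem, or an equation between parts.*

*Proof*: Lemma 1 and Theorem 3 provide the expanded proof. Call a statement *allowed* if it is a part or an equation between parts. We prove two claims by simultaneous induction, for proofs whose hypotheses are parts:

- every step of an expanded spine is allowed;
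- every step of an expanded proof is allowed, provided its conclusion is.

A spine begins with a part. Eliminating an allowed implication or quantification gives a part, and any minor premise proves a part. If $f\equiv g$ is allowed then so is $f(u)\equiv g(u)$. If an equation at a basic type is allowed then both its sides are parts. This proves the first claim.

For the second, an introduction or chain rule with an allowed conclusion has allowed premises, and discharges only parts. In $\mathrm{cong}(N;\bar P)$, the conclusion $k(\bar t)$ is an allowed atom, and hence a part. By the first claim, the conclusion $k(\bar s)$ of $N$ is also a part. So each $s_i\equiv t_i$ is an equation between parts. □

Instances of impredicative formulae can be arbitrarily large, so the theorem gives no bound on proofs in general. It says much more about the formulae that describe object-logics.

Call a type *prop-free* if it does not involve *prop*. Call a formula *predicative* if all the bound variables in its $\eta$-long normal form have prop-free types.

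**Corollary 1** *Suppose the argument types of all non-logical constants are prop-free. Let $\phi$ follow in $\mathcal M$ from $\Phi$, where these formulae are predicative and their free variables have prop-free argument types.*

(a) *There is an expanded proof of $\phi$ from $\Phi$ in which all formulae are predicative and all eigenvariables have prop-free types.*

(b) *If $\equiv$ does not occur in $\phi$ or $\Phi$, there is such a proof that uses only the rules for $\Rightarrow$ and $\bigwedge$. Each of its branches consists of eliminations down to an atom, followed by introductions.*

*Proof*: The given proof may have other free variables, with unsuitable argument types. Replace each by $\lambda\bar y.z$, where $z$ is a fresh variable of basic type. Then expand.

Consider a term of prop-free type whose variables and constants have prop-free argument types. By induction on its normal form, all its subterms have prop-free types. Substituting such a term into a predicative formula therefore leaves the formula predicative.

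Now repeat the induction of Theorem 4. Each eigenvariable, and each term supplied to an elimination, has the type of a bound variable in the $\eta$-long form of a predicative formula. That type is prop-free. The side equations of cong are also at prop-free types. This proves (a).

For (b), the same induction shows that no spine proves an equation. Every chain therefore consists of a hypothesis followed by one cong step. By induction on expanded proofs, every equation that is proved has identical sides: this property passes from the side equations of cong to the chain, and from the premise of ext to its conclusion. So every cong step on a formula has the same premise and conclusion, and can be deleted. □

Part (a) says that, over these signatures, $\mathcal M$ is conservative over the predicative system proposed in [12, Section 9]. The assumptions may include equations.

Part (b) applies to the axioms for intuitionistic propositional and first-order logic in [12]. It supplies the expanded normal proofs from which the soundness theorems there begin, even when the original meta-proof uses every equality rule.

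# 7 Related work

The candidates of Section 4.1 are Girard's [10]. The analysis of normal proofs into branches is due to Prawitz [13]. Interpreting a variable by a term together with a semantic value goes back to the proofs of Takeuti's conjecture by Takahashi [15] and Prawitz.

Extensionality can be explained by relativizing all quantifiers to hereditarily extensional objects, as Gandy did [9]. Altenkirch, Boulier, Kaposi and Tabareau [3] give a modern translation of this kind. Points are a reducibility analogue of Gandy's objects. A translation lets us normalize a proof of a different formula. Theorems 1 and 2 concern the given proof, and retain the reduction of transport along reflexivity.

Computing a transport by recursion on its motive is the idea of Observational Type Theory [4]. Berghofer [6] rewrites equality steps in Isabelle's proof terms in a similar spirit. The impredicative theory of Pujet and Tabareau [14] has a normalization theorem, but its proofs of propositions are irrelevant and do not compute.

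The closest predecessor of Theorem 1 is the work of Adams, Bezem and Coquand [2]. Their proofs do compute, and their logic has implication, absurdity and an extensional equality. The present system adds impredicative quantifiers, arbitrary basic types and constants, and equations within motives. It also allows reduction in any order.

For classical extensional type theory, cut-free completeness is known by semantic arguments. See Takahashi [16] and Brown and Smolka [8]. The rule cong corresponds to Brown and Smolka's rules of mating and decomposition. Benzmüller, Brown and Kohlhase [5] show that extensionality, when assumed as an axiom, can simulate cut. This explains why equality needs rules of its own before normal proofs become informative. Theorem 4 is intuitionistic, and transforms a given proof where those completeness theorems assert that another exists. The proof of Theorem 3 has the style of normalization by evaluation [7].

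Two limits should be noted. Strong normalization is proved for Figure 2, while the gathering of transports in Section 5 is proved to terminate only in the order given there. Also, axioms are treated as assumptions and have no reductions. Thus the theorems hold for proofs that assume excluded middle or choice, but they give no computational meaning to those principles.
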